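# When the Denoiser's Response Settles, the Data Are Flat

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace of a denoiser's Jacobian at a data point, called *Response*, estimates local intrinsic dimension (LID) from a diffusion or flow-matching model. Existing guarantees assume that the data are locally flat, which a user cannot check. What a user can see is whether the estimate stops changing with the noise scale. We prove that, for the exact denoiser, this is enough. Let the data law be any Borel probability measure. Suppose Gaussian Response is nearly constant over a long window of scales, at a point and at most of its neighbors. Then, outside a set of small probability, the plateau is close to an integer $d$ and the data are close to a $d$-plane throughout the interior of the window. The tolerance does not depend on the data law or on the window. Consequently, at almost every point, Response has a small-noise limit if and only if the data are asymptotically flat, and the limit is the LID. This is a Marstrand–Preiss theorem with local variance in place of density, and it needs no density or doubling hypothesis. Its core is a rigidity theorem for measures of constant Response. For analytic non-Gaussian noise, including logistic and radial Student noise, we prove that any limit of Response equals the LID almost everywhere.

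## 1 Introduction

The local intrinsic dimension of a data law $\mu$ on $\mathbb R^D$ at a point $x$ is
$$d(x)=\lim_{r\downarrow0}\frac{\log\mu(B(x,r))}{\log r},$$
when the limit exists. Generative models estimate it by adding noise. Let $Y=X+\varepsilon Z$, with $X\sim\mu$ and independent noise $Z$ of density $K$. Write $\rho_\varepsilon$ for the density of $Y$ and $b_\varepsilon(y)=\mathbb E[X\mid Y=y]$ for the denoiser. Two readouts are in use:
$$F^K_\varepsilon(x)=D+\varepsilon\partial_\varepsilon\log\rho_\varepsilon(x),\qquad R^K_\varepsilon(x)=\operatorname{tr}Jb_\varepsilon(x).$$
The first, *Full*, underlies LIDL and FLIPD (Tempczyk et al., 2022; Kamkari et al., 2024). The second is *Response*. It needs only the denoiser, so it is available from a flow-matching velocity even when the score is not.

Anonymous (2026) proves that Response tends to $d$, for a broad class of kernels, if the magnified data converge to volume on a $d$-plane. That paper also shows that a stable Response can be wrong. At a smooth boundary the Gaussian limit is $d-2/\pi$. It leaves open how to choose the scale without labels.

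A smooth boundary has probability zero. On rough data, however, almost every point can lie near an edge at infinitely many scales, and the boundary bias might then add up to a stable wrong answer. This raises the question: *if nothing is known about the data, what does a stable Response prove?*

We give three answers.

- **A certificate at finite noise.** A shared plateau of Gaussian Response certifies flatness and an integer dimension, uniformly over all data laws (Theorem 2.2).
- **The exact domain of the estimator.** Almost everywhere, Gaussian Response converges precisely at the asymptotically flat points. There Full converges to the same integer, as do both readouts for every admissible kernel (Corollary 2.3).
- **No false limits beyond Gaussian noise.** For analytic kernels, Response converges to a value other than the LID only on a null set (Theorem 3.1).

## 2 A Certificate Theorem for Local Intrinsic Dimension

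### 2.1 Readouts and flatness

In this section the noise is standard Gaussian and $t=\varepsilon^2$. Let $U$ have the posterior law
$$\Pi_{y,t}(du)\propto e^{-|u-y|^2/2t}\mu(du),$$
with expectation $\mathbb E_{y,t}$. The readouts are
$$R(y,t)=\frac{\operatorname{tr}\operatorname{Cov}U}{t},\qquad F(y,t)=\frac{\mathbb E|U-y|^2}{t}=R(y,t)+\frac{|\mathbb EU-y|^2}{t}.\tag{1}$$
The last term is the *correction*. These definitions make sense for any nonzero Radon measure of polynomial growth.

We measure flatness by the Wasserstein distance
$$\Phi_d(y,t)=\min_V W_2\Big(\operatorname{Law}\frac{U-y}{\sqrt t},\ \mathcal N(0,I_V)\Big),$$
where $V$ ranges over linear $d$-planes and $I_V$ is the orthogonal projector onto $V$. If $\Phi_d\le\beta$, then $\sqrt R$ and $\sqrt F$ are within $\beta$ of $\sqrt d$, the correction is at most $\beta^2$, and $\|Jb_\varepsilon-I_V\|\le2\beta+\beta^2$.

A point $x$ is *$d$-flat* if $\Phi_d(x,t)\to0$ as $t\downarrow0$. All tangent measures at such a point are multiples of volume on $d$-planes. The plane may rotate with the scale, and $\mu(B(x,r))/r^d$ need not converge.

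### 2.2 From a plateau to a certificate

At the edge of a half-plane, Response equals $d-2/\pi$ at every scale. Nearby points have no such plateau. We therefore ask that the neighbors of the query have plateaus too, though not that the values agree.

**Definition 2.1 (Certified point).** Fix $\delta>0$ and a window $0\le t_-<t_+<\infty$. The *plateau set* is
$$\mathcal P=\{x\in\operatorname{supp}\mu:\ |R(x,t)-R(x,t')|\le\delta\ \text{ for all }t,t'\in(t_-,t_+)\}.$$
A point $x\in\mathcal P$ is *certified* if $\Pi_{x,t}(\mathcal P)\ge1-\delta$ for all $t\in(t_-,t_+)$.

The definition uses only Response and the posterior. It involves no dimension labels.

### 2.3 The certificate theorem and its consequences

**Theorem 2.2 (Plateau certificate).** *For every $D$ and $\beta>0$ there is $\delta>0$ such that the following holds for every Borel probability measure $\mu$ on $\mathbb R^D$ and every window. Outside a set of $\mu$-measure at most $\beta$, each certified point $x$ has an integer $d\in\{0,\dots,D\}$ with*
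$$\Phi_d(x,t)\le\beta\qquad\text{for all }t\in(t_-/\delta,\ \delta t_+).\tag{2}$$

One exceptional set serves all scales, however long the window. The theorem also covers data that are low-dimensional only over a range of scales, such as a large sample from a slightly thickened manifold.

Call a positive $C^1$ density $K$ *admissible* if $K(z)+|\nabla K(z)|\le C(1+|z|)^{-q}$ for some $q>D+1$.

**Corollary 2.3 (Exact domain of Response).** *Let $\mu$ be any Borel probability measure on $\mathbb R^D$. For $\mu$-almost every $x$ and every $\alpha\in\mathbb R$, the following are equivalent.*

*(a) Gaussian Response at $x$ tends to $\alpha$.*

*(b) $\alpha$ is an integer and $x$ is $\alpha$-flat.*

*(c) For every admissible $K$, both $R^K_\varepsilon(x)$ and $F^K_\varepsilon(x)$ tend to $\alpha$.*

*In that case $d(x)=\alpha$.*

In particular, on data of non-integer dimension, Gaussian Response fails to converge at almost every point.

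**Corollary 2.4 (A test of the manifold hypothesis).** *Suppose that, for some $s>0$, the lower and upper limits of $\mu(B(x,r))/r^s$ are positive and finite almost everywhere. Then Gaussian Response converges almost everywhere if and only if $s$ is an integer and $\mu$ is carried by countably many $s$-dimensional $C^1$ manifolds.*

The density bounds cannot be dropped here. Snowflake curves with slowly vanishing angles carry unrectifiable measures that are $1$-flat almost everywhere (see Azzam et al., 2014).

These results rest on a rigidity theorem. Call a measure $\nu$ *Response-uniform with value $\alpha$* if $R(y,t)=\alpha$ for all $y\in\operatorname{supp}\nu$ and $t>0$.

**Theorem 2.5 (Rigidity).** *There is $\delta_0(D)>0$ with the following property. Let $\nu$ be a nonzero Radon measure of polynomial growth that is Response-uniform with value $d\in\{0,\dots,D\}$. If $\Phi_d(0,t)\le\delta_0$ for all $t\ge1$, then $\nu$ is a multiple of volume on an affine $d$-plane.*

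The corresponding step in Preiss's theorem uses the fact that the smoothed density of a plane decreases away from it. This confines a nearly flat support of constant density to a quadric. The Response of a plane equals $d$ on all of $\mathbb R^D$, so that mechanism is absent. We instead derive a quadratic equation for the height of the support (Appendix C). We then solve it through a functional equation for the Hermite spectrum of the height (Appendix D).

## 3 Response beyond Gaussian Noise

Call an admissible kernel *analytic* if it extends holomorphically to a strip $\{|\operatorname{Im}z|<a\}\subset\mathbb C^D$ and satisfies $|K(z)|\le C(1+|z|)^{-q}$ there, with $q>D+1$. This includes Gaussian noise, product-logistic noise, and radial Student noise with more than one degree of freedom.

**Theorem 3.1 (No false limits).** *Let $K$ be analytic and let $\mu$ be any Borel probability measure on $\mathbb R^D$. At $\mu$-almost every $x$ where $R^K_\varepsilon(x)$ has a finite limit, $d(x)$ exists and equals that limit.*

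For logistic flow matching, Anonymous (2026) trains a second network to obtain the correction. By Theorem 3.1, a Response that converges needs no correction, at almost every point of any data law. The proof is in Appendix E.

## 4 Conclusion

Local flatness, the standing assumption behind Response, is also a consequence of its convergence. A shared plateau is therefore a sound label-free criterion for choosing the noise scale.

The results concern exact denoisers. A learned model must approximate Response to within a fraction of $\delta$ for the certificate to apply. The constant $\delta(D,\beta)$ comes from compactness and is not explicit. For non-Gaussian kernels we prove that limits are correct, but not that they are integers.

## 5 Related Work

Consistency results for these readouts start from geometric assumptions. Leung et al. (2025) treat Full on manifolds, and Seo et al. (2026) quantify its bias and statistical cost. Brosse & Dalalyan (2026) expand the Gaussian score and its Jacobian near boundaries and corners. The general-kernel decomposition, and the computation on a plane used in Corollary 2.3(c), are due to Anonymous (2026). Averaging posterior variance over all noisy observations gives MMSE dimension (Wu & Verdú, 2011; Raju & Zhang, 2026), which need not be an integer.

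The closest converses concern densities. If $\mu(B(x,r))/r^s$ has a positive finite limit almost everywhere, then $s$ is an integer (Marstrand, 1964) and $\mu$ is rectifiable (Preiss, 1987). There are related criteria using square functions of densities or centers of mass (Tolsa & Toro, 2015; Villa, 2019). By (1), Response is a difference of two terms, so its convergence directly controls neither the density slope nor the center of mass.

We follow Preiss's plan of finding one flat tangent and proving rigidity at infinity. The use of analyticity to obtain integrality comes from Kirchheim & Preiss (2002). Pigati (2026) reproves Preiss's rigidity step using an anisotropic blow-down and heat-semigroup identities, and is the closest work in method. There the density is prescribed and the heights are bounded; here neither is available. Normalizing by the excess goes back to De Giorgi and Allard (1972), with a nonlocal version in Caffarelli et al. (2010). Equations relating $H(\zeta^2)$ to $H(\zeta)$ are associated with Mahler. Appendix E uses the fractal distributions of Hochman (2010).

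## A Blow-ups and Response-Uniform Measures

### A.1 Conventions and compactness

Data measures and their limits are nonzero Radon measures of polynomial growth. A *rescaling at $(y,t)$* is a positive multiple of the image under $u\mapsto(u-y)/\sqrt t$. A measure is *flat* if it is a multiple of $\mathcal H^d|_V$ for an affine $d$-plane $V$. In that case
$$R\equiv d,\qquad\Phi_d(y,t)=\operatorname{dist}(y,V)/\sqrt t.\tag{3}$$

Write $\nu_n\Rightarrow\nu$ if $\nu_n\to\nu$ locally weakly and $\sup_n\int e^{-|u|^2/2t}d\nu_n<\infty$ for each $t$. This convergence is metrizable. Under it, posterior moments and $\Phi_d$ converge locally uniformly in $(y,t)$. It preserves Response-uniformity, because each point of $\operatorname{supp}\nu$ is a limit of points of $\operatorname{supp}\nu_n$.

A ball $B(x,r)$ is *$(C,p)$-tempered* if $\nu(B(x,Lr))\le CL^p\nu(B(x,r))$ for all $L\ge1$. Normalized rescalings along such balls, with $C$ and $p$ fixed, have a $\Rightarrow$-convergent subsequence. We use three elementary facts.

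**(F1)** We have $F(0,t)=2t\partial_t\log\int e^{-|u|^2/2t}d\nu$. Suppose $F(0,\cdot)\le p$ on $[1,T]$ and the integral equals $1$ at $t=1$. Then it is at most $t^{p/2}$ on $[1,T]$, and $\nu(B(0,\sqrt t))\le2t^{p/2}$ there. A sequence of such measures with $T\to\infty$ has a $\Rightarrow$-convergent subsequence.

**(F2)** Let $p$ exceed both $D$ and the growth exponent of $\nu$. Then every point is the center of arbitrarily large $(2,p)$-tempered balls, and almost every point is the center of arbitrarily small ones. To see this, nearly maximize $\nu(B(x,r))/r^p$ over $r\ge r_0$, and recall that $\liminf_{r\downarrow0}\nu(B(x,r))/r^D>0$ almost everywhere.

**(F3)** For a Borel set $A$, $r>0$ and $L\ge1$,
$$\int_A\frac{\nu(B(x,Lr))}{\nu(A\cap B(x,r))}\,\nu(dx)\le C_DL^D\,\nu\{y:\operatorname{dist}(y,A)\le Lr\}.$$
Indeed, covering $B(y,Lr)$ by sets of diameter $r$ gives $\int_{A\cap B(y,Lr)}\nu(A\cap B(x,r))^{-1}\nu(dx)\le C_DL^D$, and we integrate in $y$. Now take $A=\mathbb R^D$ and sum over dyadic $L$. For a probability measure and any fixed $r$, the ball $B(x,r)$ is $(C,D+1)$-tempered outside a set of $x$ of measure $O_D(1/C)$.

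### A.2 A posterior with bounded Response cannot jump

**Lemma A.1.** *Let $\nu_n\Rightarrow\nu$, where $\nu$ gives no mass to the open unit ball. Suppose there are $t_n\to0$ such that, for $\nu_n$, we have $\mathbb E_{0,t_n}|U|\le1/4$ and $R(0,t)\le C$ on $[t_n,1]$. Then*
$$\nu_n(B(0,1/10))=o\big(\nu_n(B(0,1/2))\big).$$

*Proof.* For fixed $t$, $\liminf_n\mathbb E_{0,t}|U|\ge1$. By continuity there are $s_n\to0$, with $s_n\ge t_n$, such that $\mathbb E_{0,s_n}|U|=0.3$. Since $\operatorname{Var}|U|\le Cs_n$, the event $0.2<|U|<0.4$ is eventually more likely than $|U|\le0.1$. Hence
$$e^{-0.005/s_n}\nu_n(B(0,0.1))\le e^{-0.02/s_n}\nu_n(B(0,0.4)).\qquad\square$$

If $0\in\operatorname{supp}\nu_n$, the condition on $\mathbb E_{0,t_n}|U|$ holds for all small enough $t_n$.

### A.3 Integrality

**Lemma A.2.** *If $\operatorname{supp}\nu$ affinely spans $\mathbb R^k$ and $R\equiv\alpha$ on $\mathbb R^k\times(0,\infty)$, then $\alpha=k$ and $\nu$ is a multiple of Lebesgue measure.*

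*Proof.* The Hessian of $y\mapsto\log\int e^{y\cdot u-|u|^2/2}d\nu$ is the covariance of $\Pi_{y,1}$. It is positive semidefinite with constant trace. Its entries are therefore bounded and harmonic, hence constant. So $e^{-|u|^2/2}\nu$ is a multiple of a nondegenerate Gaussian, and $\nu$ has density $c\,e^{a\cdot u-u^\top Su/2}$. Polynomial growth gives $S\succeq0$. Since $R=\operatorname{tr}(I+tS)^{-1}$ is constant in $t$, we get $S=0$. Polynomial growth then gives $a=0$. $\square$

**Lemma A.3.** *Let $\nu$ be carried by the zero set of a nonzero real-analytic function on $\mathbb R^k$. For almost every $x$, every limit of rescalings along uniformly tempered balls shrinking to $x$ is carried by a hyperplane.*

*Proof.* The zero set of $g$ lies in the countable union of the smooth hypersurfaces $\{\partial^\gamma g=0,\ \nabla\partial^\gamma g\ne0\}$. Almost every $x$ is a $\nu$-density point of one of them. The limit is then carried by its tangent hyperplane. $\square$

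**Lemma A.4.** *If $\nu$ is Response-uniform with value $\alpha$, then $\alpha$ is an integer, and some rescalings of $\nu$ converge to a flat measure of dimension $\alpha$.*

*Proof.* Among all limits of rescalings of $\nu$, choose one whose support has an affine hull of least dimension, and work in that hull. For each $t$, the analytic function $R(\cdot,t)-\alpha$ vanishes on the support. If it were not identically zero, (F2) and Lemma A.3 would give a limit with a smaller hull. So Lemma A.2 applies. $\square$

## B Proof of the Certificate Theorem

This appendix assumes Theorem 2.5, which is proved in Appendices C and D.

### B.1 Proof of Theorem 2.2

We may assume $\beta\le\min(\delta_0,1)$. Suppose the theorem fails along $\delta_n\to0$, with measures $\mu_n$ and windows $(t_-,t_+)$ depending on $n$. Let $A_n$ be the set of certified points at which (2) fails for every $d$. Then $\mu_n(A_n)>\beta$ and $t_-<\delta_n^2t_+$.

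**Step 1: limits are Response-uniform.** Suppose rescalings of $\mu_n$ at $(x_n,s_n)$ converge to $\nu$, where $x_n$ is certified, $t_-/s_n\to0$ and $s_n/t_+\to0$.

Any ball centered on $\operatorname{supp}\nu$ has posterior probability bounded below, so it eventually meets the rescaled plateau set. Hence, for $\nu$, the function $R(y,\cdot)$ is constant for each $y\in\operatorname{supp}\nu\cup\{0\}$.

By (F2), rescalings of $\nu$ at $(0,T_j)$ converge for some $T_j\to\infty$. For every fixed $y$, $R(y,T_j)$ tends to the Response of this limit at $(0,1)$. So the constant does not depend on $y$, and $\nu$ is Response-uniform with value $R(0,1)$.

**Step 2: a flat ball with many failing points.** Put $r_n^2=\delta_n^{1/2}t_+$. Delete from $A_n$ the points whose ball of radius $r_n$ is not $(C,D+1)$-tempered. If $t_->0$, do the same for the radius $\sqrt{t_-}$. By (F3), a constant $C=C(D,\beta)$ leaves $\mu_n(A_n)\ge\beta/2$.

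By (F3) with $L=1$, some $x_n\in A_n$ satisfies $\mu_n(A_n\cap B(x_n,r_n))\ge c\,\mu_n(B(x_n,r_n))$. Along a subsequence, the rescalings of the pair $(\mu_n,\mu_n|_{A_n})$ at $(x_n,r_n^2)$ converge to $(\nu,g\nu)$. Here $0\le g\le1$, $g\nu\ne0$, and $\nu$ is Response-uniform.

Using (F2), blow up at a Lebesgue point where $g>0$. This makes $g$ a positive constant. Then apply Lemma A.4. A sufficiently slow diagonal choice gives new coordinates and normalizations in which
$$\mu_n\Rightarrow\mathcal H^d|_V,\qquad\mu_n|_{A_n}\to c\,\mathcal H^d|_V,\qquad t_+\to\infty,\qquad\delta_nt_+\to0,$$
for some $c>0$ and a linear $d$-plane $V$.

Let $A_n'=\{x\in A_n:|x|\le1,\ \operatorname{dist}(x,V)\le\beta/2\}$. For large $n$,
$$\mu_n(A_n')\ge c'\mu_n(B(0,2)).\tag{4}$$
By (3), there are $L_n\to\infty$ with $\Phi_d<\beta$ on $A_n'\times[1,L_n]$. By the plateau condition, $R\to d$ uniformly on $A_n'\times(t_-,t_+)$.

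**Step 3: the first failure.** Each $x\in A_n'$ violates (2) at some scale below $1$. Let $\tau(x)$ be the largest $t<1$ with $\Phi_d(x,t)=\beta$, and put $r(x)=\beta\sqrt{\tau(x)}$. Then $\tau(x)>t_-/\delta_n$, and $\Phi_d(x,\cdot)\le\beta$ on $[\tau(x),L_n]$.

Take any $x_n\in A_n'$. By (F1), the rescalings at $(x_n,\tau(x_n))$ have convergent subsequences. By Step 1, each limit is Response-uniform with value $d$, so it is flat by Theorem 2.5. By (3), its plane is at distance exactly $\beta$ from the origin. Thus, at its first failure, $x$ lies at distance $r(x)$ from a plane that carries almost all nearby mass.

This has two consequences, uniformly on $A_n'$. First,
$$\mu_n\big(B(x,r(x)/10)\big)=o(1)\,\mu_n\big(B(x,r(x)/2)\big).\tag{5}$$
This is Lemma A.1 in units of $r(x)$. If $t_-=0$, its hypothesis holds because $x\in\operatorname{supp}\mu_n$. If $t_->0$, temperedness gives $\mathbb E_{x,t_-}|U-x|\le C'\sqrt{t_-}=o(r(x))$.

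Second, for large $n$, if $B(x,r(x)/2)$ meets $B(x',r(x')/2)$, then $r(x')\ge r(x)/10$. Otherwise $|x-x'|\le0.55\,r(x)$, so $x'$ is at distance at least $0.45\,r(x)$ from the plane associated with $x$. Then (3) gives $\Phi_d(x',\tau(x)/9)\ge1.35\beta-o(1)$. This is impossible because $\tau(x')<\tau(x)/9<1$.

**Step 4: covering.** By the $5r$-covering lemma, choose $x_i\in A_n'$ so that the balls $B(x_i,r(x_i)/50)$ are disjoint and the balls $B(x_i,r(x_i)/10)$ cover $A_n'$. The balls $B(x_i,r(x_i)/2)$ lie in $B(0,2)$. Any two that meet have comparable radii, so by volume their overlap is bounded in terms of $D$. Summing (5) gives $\mu_n(A_n')=o(\mu_n(B(0,2)))$, contradicting (4). $\square$

### B.2 Proofs of the corollaries

*Corollary 2.3, (a)⇒(b).* Fix $\beta$ and its $\delta$. Let $\mathcal P_k$ be the plateau set of the window $(0,1/k)$. These sets increase, and they cover the support points where Response converges.

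At a density point $x$ of $\mathcal P_k$ we have $\Pi_{x,t}(\mathcal P_k)\to1$, since a Gaussian is a mixture of indicators of balls. So almost every point of convergence is certified for all large $k$.

Let $N_\beta$ be the set of points of convergence at which $\limsup_{t\downarrow0}\Phi_d>\beta$ for every $d$. Theorem 2.2 and Fatou's lemma give $\mu(N_\beta)\le\beta$. Since $N_\beta$ grows as $\beta$ decreases, every $N_\beta$ is null. Almost every point of convergence is therefore $d$-flat for some $d$, and then $\alpha=d$.

*(b)⇒(c).* Here $F(x,t)\to d$. By (F1), the normalized rescalings at $x$ have uniform growth exponent $p$ for every $p>d$. Their limits are volume measures on linear $d$-planes. Hence $\mu(B(x,\sqrt t))$ is comparable to $\int e^{-|u-x|^2/2t}d\mu$, and integrating the identity in (F1) gives $d(x)=d$.

Under the posterior for $K$, put $Z=(x-X)/\varepsilon$. Differentiation gives
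$$F^K_\varepsilon=-\mathbb E[Z\cdot\nabla\log K(Z)],\qquad R^K_\varepsilon=F^K_\varepsilon+\mathbb EZ\cdot\mathbb E\nabla\log K(Z).$$
Taking $p<q-1$, these integrals pass to each limiting plane $V$. Integration by parts on $V$ shows that the first equals $d$ and that $\mathbb E\nabla\log K\perp V$, while $\mathbb EZ\in V$. So both readouts tend to $d$. The implication (c)⇒(a) is immediate. $\square$

*Corollary 2.4.* The density bounds give $d(x)=s$. For integer $s$ and under these bounds, $\mu$ is $s$-rectifiable if and only if, almost everywhere, all its tangent measures are multiples of volume on linear $s$-planes (Mattila, 1995, Theorem 16.7). The density bounds also make small balls at $x$ uniformly tempered, so this condition is equivalent to $s$-flatness. Apply Corollary 2.3. $\square$

## C Rigidity: Reduction to an Equation for the Height

Put $G_t(u)=(2\pi t)^{-d/2}e^{-|u|^2/2t}$ and $\Theta(y,t)=\int G_t(y-u)\,d\nu(u)$. Let $P_t$ be convolution with $G_t$ on $\mathbb R^d$, and let $\Box=\partial_t-\frac12\Delta_x$. If $\nu$ is Response-uniform with value $d$, then (1) gives the monotonicity formula
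$$2t\,\partial_t\log\Theta=t\,|\nabla\log\Theta|^2\ge0\qquad\text{on }\operatorname{supp}\nu.\tag{6}$$

If $d=0$, the posterior variance vanishes and $\nu$ is a point mass. If $\nu$ is carried by a $d$-plane, then (6) gives $\nu(B(y,r))\le Cr^d\Theta(y,1)$ for $y\in\operatorname{supp}\nu$ and $r\le1$. So $\nu$ is absolutely continuous on the plane. By analyticity $R\equiv d$ on the plane, and $\nu$ is flat by Lemma A.2.

Suppose Theorem 2.5 fails. Then for some $1\le d<D$ there are Response-uniform measures $\nu_n$ with value $d$, none carried by a $d$-plane, such that $\sup_{t\ge1}\Phi_d(0,t)\to0$. We usually omit $n$. Constants are uniform in large $n$.

### C.1 Normalization

Let $h(t)$ be the minimum of $t^{-1}\mathbb E_{0,t}\operatorname{dist}(U,V)^2$ over affine $d$-planes $V$. It is continuous, positive, and at most $\Phi_d(0,t)^2$. Dilate so that the maximum of $t^{-1/4}h(t)$ over $t\ge1$ occurs at $t=1$. With $\eta^2=h(1)\to0$, we have
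$$h(t)\le e(t):=\eta^2t^{1/4}\qquad(t\ge1).$$

An optimal plane $V$ for $t=1$ passes through the posterior mean and is spanned by eigenvectors of the covariance. Use coordinates $u=(x,z)\in\mathbb R^d\times\mathbb R^{D-d}$ centered at this mean, with $V=\{z=0\}$. The old origin becomes a point $o_n\to0$. Under $\Pi_{o_n,1}$,
$$\mathbb Ez=0,\qquad\mathbb E\,zx^\top=0,\qquad\mathbb E|z|^2=\eta^2.\tag{7}$$

Let $\nu^t$ be the rescaling at $(0,t)$ with $\int G_1\,d\nu^t=1$, and normalize $\nu=\nu^1$. The following hold for $t,L\ge1$.

**(N1)** $\nu^t(B(0,L))\le CL^{d+1}$, and every sequence $\nu_n^{t_n}$ with $t_n\ge1$ has a subsequence converging to volume on a linear $d$-plane.

**(N2)** $\int_{B(0,L)}|z|^2d\nu^t\le Ce(t)L^{5/2}\,\nu^t(B(0,L))$.

Property (N1) follows from (F1) and $\Phi_d\to0$.

For (N2), let $V_j$ be optimal at scale $4^j$, with $V_0=V$, and put $e_j=e(4^j)$. By (N1), the mean squared distance over $B(0,2^j)$ to each of $V_j$ and $V_{j+1}$ is at most $C4^je_j$. By (N1) and Chebyshev's inequality, this ball contains $d+1$ points that span a simplex of volume at least $c2^{jd}$ and lie within $C2^j\sqrt{e_j}$ of both planes. Therefore
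$$\operatorname{dist}(u,V_j)\le\operatorname{dist}(u,V_{j+1})+C\sqrt{e_j}\,(2^j+|u|).$$
If $e_j$ is not small, this holds simply because both planes meet $B(0,C2^j)$. Summing over $j<J$ gives $|z|\le\operatorname{dist}(u,V_J)+C\sqrt{e_J}(2^J+|u|)$. Taking $4^J$ comparable to $L^2t$ proves (N2).

### C.2 Small height forces nearly uniform mass

Nothing so far controls the density along $V$ in terms of $\eta$. Define
$$a(t)=\sup\Big\{\Big|\int\psi\,d\nu^t-\int_V\psi\,dx\Big|:\ |\psi(u)|,|\nabla\psi(u)|\le\exp(-|u|)\Big\}.$$

**Lemma C.1.** *There is $\kappa\in(0,1)$ such that $a(t)\le Ce(t)^\kappa$ for all $t\ge1$.*

*Proof.* We first show that there is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$,
$$e(t)\le\sigma^{15}\ \text{ and }\ a\le\sigma\text{ on }[t,\sigma^{-3}t]\quad\Longrightarrow\quad a(t)\le\sigma^{3/2}.\tag{8}$$
Work with $\nu^t$ in place of $\nu$. Put $\ell=\log(1/\sigma)$, $T=\sigma^{-3}$, and
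$$S=\operatorname{supp}\nu^t\cap B(0,\ell^2)\cap\{|z|\le\sigma^6\}.$$
By (N1) and (N2), $\nu^t(B(0,\ell^2)\setminus S)\le\sigma^2$. Choose $y_0\in S\cap B(0,1)$ and put $\theta=\Theta(y_0,T)$.

The bound on $a$ gives $\sqrt s\,|\nabla\log\Theta(y,s)|\le C\sigma$ whenever $1\le s\le T$ and $y=(x,z)$ satisfies $|y|\le\sqrt s$ and $|z|\le\sigma^6$. Integrate this along segments at $s=T$, and use it in (6) at $y_0$. Together with monotonicity, this yields
$$\Theta(y,s)\le(1+2\sigma^2)\theta\quad(y\in S,\ s\le T),\qquad\Theta(y_0,s)\ge(1-C\sigma^2\ell)\theta\quad(1\le s\le T).\tag{9}$$
In particular, $\theta$ is bounded above and below.

Let $\pi$ be the projection of $\nu^t|_S$ to $V$, and take $s=\sigma^{10}$. Heights in $S$ differ by at most $2\sigma^6$, so (9) gives $P_s\pi\le(1+C\sigma^2)\theta$ on $\operatorname{supp}\pi$. Tile $V$ by cubes $Q$ of side $\sigma^2$. For $\pi_Q=\pi|_Q$,
$$\int(P_{s/2}\pi_Q)^2dx=\int P_s\pi_Q\,d\pi_Q\le(1+C\sigma^2)\,\theta\,\pi(Q).$$
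By Chebyshev's inequality, a fraction $1-C\sigma^2$ of the mass of $P_{s/2}\pi_Q$ lies in the concentric cube of side $\sigma^2+2\sigma^4$. Cauchy–Schwarz on that cube gives
$$\pi(Q)\le\theta'|Q|,\qquad\theta'=(1+C\sigma^2)\theta.$$

Let $g\le\theta'$ be the density that spreads $\pi(Q)$ uniformly over each $Q$. Passing from $\nu^t$ to $g\,dx$ discards the complement of $S$ and moves the remaining mass by $O(\sigma^2)$. This changes the integral of $G_{\ell^2}(y_0-\cdot)$, and of each test function in the definition of $a$, by $O(\sigma^2\ell^C)$. The lower bound in (9) therefore gives
$$\int_VG_{\ell^2}(y_0-x)\,(\theta'-g(x))\,dx\le C\sigma^2\ell^C.$$
The integrand is nonnegative, and the Gaussian is at least $c\ell^{-d}$ for $|x|\le3\ell$. Hence $\int\exp(-|x|)\,|\theta'-g|\,dx\le C\sigma^2\ell^C$. Testing with $G_1$ shows that $\theta'=1+O(\sigma^2\ell^C)$. Thus $a(t)\le C\sigma^2\ell^C$, which proves (8).

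By (N1) and (N2), there is $N\ge15$ such that, for large $n$, $e(t)\le\sigma_0^N$ implies $a(t)\le\sigma_0$. Put $\sigma_{j+1}=\sigma_j^{3/2}$. If $e(t)\le\sigma_{j+1}^N$, then $e\le\sigma_j^N$ on $[t,\sigma_j^{-3}t]$. By induction and (8), $e(t)\le\sigma_j^N$ implies $a(t)\le\sigma_j$ for every $j$. Since $a$ is bounded, we may take $\kappa=2/(3N)$. $\square$

### C.3 The density varies only at second order

Write $y=(x,z)$ and $U=(x',z')$. Put
$$w=\log\Theta+\frac{|z|^2}{2t}=\log\int G_t(x-x')\exp\Big(\frac{z\cdot z'-|z'|^2/2}{t}\Big)\,d\nu(x',z').$$
Then $R=d+t\Delta_yw$, so $\Delta_yw=0$ on the support. On $V$ define
$$w_0=w|_{z=0},\qquad W=\Delta_xw_0,\qquad v=t^{-1}\mathbb E_{(x,0),t}\,z',\qquad M=t^{-2}\mathbb E_{(x,0),t}|z'|^2.$$
Direct differentiation gives $\nabla_zw=v$ and $\Delta_zw=M-|v|^2$ at $z=0$, and
$$2\partial_tw_0=W+|\nabla w_0|^2+M.\tag{10}$$

Let $T=\eta^{-8}$, so that $e(t)=(t/T)^{1/4}$. Write $g\preceq e^\gamma$ if $g$, computed for $\nu^t$ at time $1$, has $C^k$ norm at most $C_{k,L}\,e(t)^\gamma$ on $\{|x|\le L\}$, for all $k$, $L$ and $1\le t\le T$.

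By (N1), all derivatives of $w$ are locally bounded in these units. By (N2), $v\preceq e^{1/2}$ and $M\preceq e$. A derivative of $w$ with at least two $z$-derivatives is a cumulant with at least two factors $z'$, so it is locally $O(e)$. Taylor expansion of $\Delta_yw=0$ in $z$ gives, locally on the support,
$$W+M-|v|^2+z\cdot\Delta_xv=O(e|z|).$$

Integrate against $\psi(x)\chi(z)\,d\nu^t$, where $\psi$ is supported in a fixed ball and $\chi$ is a fixed cutoff with $\chi(0)=1$. Applying Lemma C.1 to the first term gives
$$\int\psi W\,dx=-\int\psi\chi\,(M-|v|^2+z\cdot\Delta_xv)\,d\nu^t+O\big(e^{3/2}\|\psi\|_\infty+e^\kappa\|\psi W\|_{C^1}\big).\tag{11}$$

**Lemma C.2.** *$\nabla w_0\preceq e^\gamma$ for every $\gamma<1$.*

*Proof.* Lemma C.1 gives the case $\gamma=\kappa$. Assume the claim for some $\gamma\in[\kappa,1)$, and let $0<\gamma'<\gamma_1:=\min(1,\gamma+\kappa)$.

By (11), $|\int\psi W|\le Ce^{\gamma_1}\|\psi\|_{C^1}$. The Fourier transform of a smooth cutoff of $W$ is thus bounded both by $Ce^{\gamma_1}(1+|\xi|)$ and by $C_j(1+|\xi|)^{-j}$ for every $j$. Hence $W\preceq e^{\gamma'}$. The other two terms in (10) satisfy the same bound.

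Return to the original coordinates and integrate (10) from $t$ to $T$. For $k\ge1$ and $|x|\le L\sqrt t$,
$$|\nabla^kw_0(x,t)|\le CT^{-k/2}+C\int_t^Ts^{-1-k/2}e(s)^{\gamma'}ds\le Ct^{-k/2}e(t)^{\gamma'}.$$
So the claim holds for $\gamma'$. Finitely many such steps reach any exponent below $1$. $\square$

### C.4 The limit equation

By (N1) and (N2), $\nu_n\Rightarrow\mathcal H^d|_V$, and the measures $\eta^{-2}|z|^2\nu_n$ and $\eta^{-1}z\,\nu_n$ have uniform polynomial growth. Pass to a subsequence along which both converge, and call the first limit $m$.

The measure $m$ is carried by $V$. To see this, take a compact set at distance $2r>0$ from $V$. For support points $y_n$ in it, Lemma A.1 and (N2) give
$$\nu_n(B(y_n,r/10))=o\big(\nu_n(B(y_n,r/2))\big)=o(\eta^2).$$
A bounded number of these balls cover the part of the support in the compact set.

By Cauchy–Schwarz, the second limit is $f\,dx$ for some $f\in L^2_{\rm loc}(\mathbb R^d;\mathbb R^{D-d})$ with $|f|^2dx\le m$. From (7) and (N2),
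$$P_1f(0)=0,\quad\nabla P_1f(0)=0,\quad P_1m(0)=1,\quad P_tm(0)\le Ct^{5/4}\ \ (t\ge1).\tag{12}$$

We have $v/\eta\to P_tf/t$ and $M/\eta^2\to P_tm/t^2$, locally with all derivatives. By Lemma C.2, both $|\nabla w_0|^2$ and the error in (11) are $o(\eta^2)$ for bounded $t\ge1$. So, as distributions on $\mathbb R^d\times(1,\infty)$,
$$\frac W{\eta^2}\to-\frac{P_tm-|P_tf|^2}{t^2}-\frac{f\cdot\Delta P_tf}{t},\qquad\Box\frac W{\eta^2}\to\frac{\Delta P_tm}{2t^2}.$$
The second limit comes from applying $\Delta_x$ to (10). Combining them,
$$\Box\mathcal Q=0,\qquad\mathcal Q:=\frac{P_tm-|P_tf|^2}{t^2}+\frac{f\cdot\Delta P_tf-\frac12\Delta P_tm}{t}.\tag{13}$$
After testing in $x$, all terms are analytic in $t>0$. So (13) holds on $\mathbb R^d\times(0,\infty)$.

Proposition D.1 below shows that $f$ is affine and $m=|f|^2dx$. The first two conditions in (12) then force $m=0$, contradicting the third. This proves Theorem 2.5. $\square$

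## D A Liouville Theorem for the Height Equation

A *solution* is a pair $(f,m)$ satisfying (13) on $\mathbb R^d\times(0,\infty)$, where $m\ge|f|^2dx$ is a Radon measure of polynomial growth, possibly zero.

**Proposition D.1.** *If a solution satisfies $P_tm(0)\le Ct^{5/4}$ for $t\ge1$, then $f$ is affine and $m=|f|^2dx$.*

### D.1 Symmetries and compactness

Solutions are preserved by $(f,m)\mapsto(cf(r\,\cdot),c^2m(r\,\cdot))$, where $m$ transforms as a density. For affine $\ell$, they are also preserved by
$$(f,m)\mapsto(f-\ell,\ m_\ell),\qquad m_\ell=m-2\ell\cdot f+|\ell|^2.$$
Indeed, $P_t(\ell\cdot f)=\ell\cdot P_tf+tg$ with $g=\nabla\ell:\nabla P_tf$. Substitution shows that $\mathcal Q$ changes by $\Delta g$, and $\Box\Delta g=0$.

Define the *excess*
$$\mathcal E(t)=\min_\ell P_tm_\ell(0)=P_tm(0)-|P_tf(0)|^2-t|\nabla P_tf(0)|^2.$$
It vanishes at some $t$ if and only if $f$ is affine and $m=|f|^2dx$.

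**Lemma D.2.** *Suppose a sequence of solutions satisfies $\mathcal E_n(t)\le t^{3/2}$ for $t\ge1$. After subtracting affine maps, a subsequence converges weakly to a solution, and the excesses converge locally uniformly on $(0,\infty)$.*

*Proof.* Let $\ell_j$ be optimal at $t=4^j$, and arrange that $\ell_0=0$. Since $G_t\le2^dG_{4t}$, we have $|\ell_{j+1}-\ell_j|\le C2^{j/2}(2^j+|x|)$. Summing gives $P_tm_n(0)\le Ct^{3/2}$ for $t\ge1$. Along a subsequence, $m_n$ converges locally weakly and $f_n$ converges weakly in $L^2_{\rm loc}$. Their heat extensions converge locally smoothly. Every term of (13) and of $\mathcal E$ passes to the limit. $\square$

### D.2 Homogeneous solutions

**Lemma D.3.** *In a solution, $f$ determines $m$. If $f$ is positively homogeneous of integer degree $\lambda$, then $f$ is a polynomial.*

*Proof.* Let $u$ be the heat extension of the difference of two choices of $m$. Then $\Box(u/t^2-\Delta u/2t)=0$, which reads $t\partial_tu=2u$. So $u=t^2u(\cdot,1)$ tends to zero as $t\downarrow0$, and the two choices agree.

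If $f$ is homogeneous, uniqueness and scaling give $P_tm(0)=At^\lambda$ for a constant $A$. Also $\nabla^kP_tf(0)=t^{(\lambda-k)/2}\nabla^kP_1f(0)$. Put
$$N_k=\frac{|\nabla^kP_1f(0)|^2}{k!},\qquad H(s)=\sum_{k\ge0}N_ks^k.$$
The number $N_k$ is the squared norm of the $k$th Hermite component of $f$, so $H$ is holomorphic in the unit disc. We will show that its radius of convergence exceeds $1$.

*A functional equation.* Parseval's identity for Hermite expansions reads
$$P_s(g\cdot g')(0)=\sum_k\frac{s^k}{k!}\,\nabla^kP_sg(0)\cdot\nabla^kP_sg'(0).$$
For $0<s<1$, it gives
$$P_s|P_{1-s}f|^2(0)=H(s),\qquad P_s(f\cdot\Delta P_{1-s}f)(0)=\sum_k(\lambda-k)N_ks^{(\lambda+k)/2}.$$
The function $\mathcal Q(\cdot,t)$ is a tempered distribution, locally uniformly in $t$. So (13) implies that $P_s[\mathcal Q(\cdot,1-s)](0)$ is a constant $\Gamma$. Thus
$$A-H(s)+(1-s)\Big[\sum_k(\lambda-k)N_ks^{(\lambda+k)/2}-\lambda A\Big]=\Gamma(1-s)^2.$$
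Put $s=\zeta^2$. For a polynomial $p$ and all complex $\zeta$ with $0<|\zeta|<1$,
$$H(\zeta^2)=p(\zeta^2)+(1-\zeta^2)\,\zeta^\lambda\big(\lambda H(\zeta)-\zeta H'(\zeta)\big).\tag{14}$$
The last term must be even in $\zeta$. Hence $N_k=0$ when $\lambda+k$ is odd, and $H(-s)=(-1)^\lambda H(s)$.

*Analytic continuation.* By Mehler's formula, $H(s)=\mathbb E[f(Z)\cdot f(Z')]$ for standard Gaussian vectors with correlation $s\in(-1,1)$. Rescaling both variables by $\sqrt{1-s^2}$ and using homogeneity gives
$$H(s)=(2\pi)^{-d}(1-s^2)^{d/2+\lambda}\iint f(x)\cdot f(y)\,e^{-(|x|^2+|y|^2)/2+s\,x\cdot y}\,dx\,dy.$$
The right side is holomorphic in the strip $|\operatorname{Re}s|<1$. This strip contains the whole unit circle except $\pm1$.

In particular, the right side of (14) is holomorphic near $\zeta=i$. So $H$ extends across $-1$, and by parity across $1$. Its radius of convergence therefore exceeds $1$.

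It follows that $f$ is the image of a Gaussian $L^2$ function under the Ornstein–Uhlenbeck semigroup at a positive time. Hence $f$ is real-analytic. A homogeneous real-analytic function is a polynomial. $\square$

### D.3 Every solution is meromorphic

**Lemma D.4.** *For every solution there is a real-analytic scalar function $J\not\equiv0$ on $\mathbb R^d$ such that $Jf$ agrees almost everywhere with a real-analytic map.*

*Proof.* Solutions of the heat equation are analytic in $x$. So (13) shows that $f\cdot\Delta P_tf$ agrees almost everywhere with an analytic function, for each $t$.

Let $r$ be the largest dimension, over $x$, of $\operatorname{span}\{\Delta P_tf(x):t>0\}$. If $r=0$, then $f=P_1f$ and we are done. Otherwise choose $t_1,\dots,t_r$ so that the matrix $A(x)$ with columns $\Delta P_{t_i}f(x)$ has $J=\det A^\top A\not\equiv0$.

Where $J\ne0$, every $\Delta P_tf(x)$ lies in the range of $A(x)$. Hence so does
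$$f(x)-P_1f(x)=-\tfrac12\lim_{s\downarrow0}\int_s^1\Delta P_tf(x)\,dt,$$
for almost every $x$. Therefore $J(f-P_1f)=A\operatorname{adj}(A^\top A)\,A^\top(f-P_1f)$. The right side is analytic because $A^\top f$ is. $\square$

### D.4 Decay of the excess

**Lemma D.5.** *If a solution has $\mathcal E(t)\le t^{3/2}$ for $t\ge1$, then $\sup_{t>0}\mathcal E(t)/t^{3/2}<\infty$.*

*Proof.* Otherwise the maximizers $t_n=r_n^2$ of $\mathcal E(t)/t^{3/2}$ over $t\ge1/n$ tend to zero. Rescale to obtain solutions with excess $\mathcal E(t_nt)/\mathcal E(t_n)$. By Lemma D.2, maps $f^n=c_nf(r_n\,\cdot)+\text{affine}$ converge weakly to the first entry of a solution $(f^\infty,m^\infty)$. Its excess satisfies
$$\mathcal E^\infty(1)=1,\qquad\mathcal E^\infty(t)\le t^{3/2}\quad(t\ge1).$$

We claim that $f^\infty$ is homogeneous of integer degree, up to an affine map. Let $J_0$ be the lowest nonzero Taylor term of $J$ at the origin, of degree $j$. For each non-affine component $f_i$, choose an affine $\ell_i$ that maximizes the vanishing order $k_i$ of $g_i=J(f_i-\ell_i)$ at the origin. A maximum exists because nonzero elements of a finite-dimensional space of analytic functions have bounded order.

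Let $g_{i,0}$ be the lowest Taylor term of $g_i$. It is not $J_0$ times an affine function, since subtracting that function would raise the order. So $g_{i,0},J_0,J_0x_1,\dots,J_0x_d$ are linearly independent. For some affine $\ell_i^n$,
$$r_n^{-j}J(r_nx)f_i^n(x)=c_nr_n^{k_i-j}\big(g_{i,0}(x)+o(1)\big)+\big(J_0(x)+o(1)\big)\ell_i^n(x),$$
with locally uniform errors. The left side is bounded in $L^2_{\rm loc}$. By independence, $c_nr_n^{k_i-j}$ and the coefficients of $\ell_i^n$ are bounded.

Along a subsequence, $f_i^\infty$ is therefore an affine function plus a multiple of $g_{i,0}/J_0$. The multiple vanishes unless $k_i$ is minimal among the components. This proves the claim.

By Lemma D.3, $f^\infty$ is a polynomial. A degree of two or more would give $\mathcal E^\infty(t)\ge ct^2$ for large $t$, so $f^\infty$ is affine. The uniqueness in Lemma D.3 gives $m^\infty=|f^\infty|^2dx$. Then $\mathcal E^\infty=0$, a contradiction. $\square$

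*Proof of Proposition D.1.* Suppose $\mathcal E>0$, and put $\mathcal E^*(T)=\sup_{t\ge T}\mathcal E(t)/t^{3/2}$. The continuous function $T^{1/8}\mathcal E^*(T)$ is positive and tends to zero. Its minimizers $T_n$ on $[1,n]$ therefore tend to infinity. Rescale to obtain solutions with
$$\mathcal E_n(t)=\frac{\mathcal E(T_nt)}{T_n^{3/2}\mathcal E^*(T_n)}.$$
Then $\mathcal E_n(t)\le t^{3/2}$ for $t\ge1$. For fixed $\tau<1$ and large $n$, the choice of $T_n$ gives
$$\max_{\tau\le t\le1}\frac{\mathcal E_n(t)}{t^{3/2}}=\frac{\mathcal E^*(\tau T_n)}{\mathcal E^*(T_n)}\ge\tau^{-1/8}.$$
Both bounds pass to the limit given by Lemma D.2. Letting $\tau\downarrow0$ contradicts Lemma D.5. $\square$

## E Proof for Analytic Kernels

Fix $D<p_0<p<q-1$. In this appendix, measures satisfy $\nu(B(0,L))=O(L^p)$. A *tempered tangent* at $x$ is a limit of normalized rescalings along $(C,p)$-tempered balls shrinking to $x$, for some fixed $C$. It has the same growth bound. Since $p<q-1$, $R^K$ converges locally uniformly along such rescalings.

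### E.1 Tempered tangents determine dimension

**Lemma E.1.** *For almost every $x$, the upper density of the integers $n$ for which $B(x,2^{-n})$ is not $(C,p)$-tempered tends to zero as $C\to\infty$.*

*Proof.* Put $a_n(x)=\nu(B(x,2^{-n}))$. Let $Q_n(x)$ be the dyadic cube of side $2^{-n-n_0}$ containing $x$, and say it has level $n$. Choose $n_0=n_0(D)$ so that $3Q_n(x)\subset B(x,2^{-n})$. Let $Q_n^*$ be the $2^{-n}$-neighborhood of $Q_n$.

Almost everywhere $a_n\ge c(x)2^{-nD}$. So, for large $n$, radii of at least $2^{-n_0}$ cannot violate temperedness. After changing $C$ by a constant factor, it suffices to count right endpoints of *bad* intervals: those $[i,n]$ with $n_0\le i<n$ and $a_i>C2^{(n-i)p}a_n$.

Consider a family of intervals $[i_l,n_l]\subset[n_0,N]$ separated by gaps of at least $n_0$. For a cube $Q$ of level $0$,
$$\int_Q\prod_l\frac{a_{i_l}}{a_{n_l}}\,d\nu\le\int_Q\prod_l\frac{\nu(Q^*_{i_l})}{\nu(3Q_{n_l})}\,d\nu\le\nu(3Q)\prod_lC_D2^{(n_l-i_l)D}.$$
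To get the second inequality, sum over cubes from the finest level upward. Each cube of level $i_l$ contains $2^{(n_l-i_l)D}$ cubes of level $n_l$. For a cube $Q'$ of level $n_{l-1}$, the sets $Q_{i_l}^*$ attached to its subcubes lie in $3Q'$ and have bounded overlap.

Let $S_N$ be the sum, over all such families, of
$$\prod_lC^{-1}2^{-(n_l-i_l)p_0}\,a_{i_l}/a_{n_l}.$$
Since $p_0>D$, we have $\int_QS_N\,d\nu\le\nu(3Q)(1+C_1/C)^N$. By Borel–Cantelli, $S_N\le(1+2C_1/C)^N$ eventually, almost everywhere.

A family of bad intervals of total length $\Lambda$ contributes at least $2^{(p-p_0)\Lambda}$ to $S_N$. Hence $\Lambda\le C_2N/C$. By the covering lemma on the line, there are at most $C_3N/C$ right endpoints of bad intervals up to $N$. $\square$

Say that $\nu$ has *dimension $\alpha$ in measure* if $\log\nu(B(y,r))/\log r\to\alpha$ locally in $\nu$-measure.

**Lemma E.2.** *For almost every $x$, if all tempered tangents at $x$ have dimension $\alpha$ in measure, then $d(x)=\alpha$.*

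*Proof.* Let $\nu_{x,s}$ be the restriction of $\nu$ to the cube of half-side $\exp(-s)$ about $x$, rescaled to a probability measure on $[-1,1]^D$. We use the following results of Hochman (2010, Theorems 1.3 and 1.7, Lemma 1.18, Proposition 1.19), valid for almost every $x$.

- Each accumulation point $P$ of $T^{-1}\int_0^T\delta_{\nu_{x,s}}\,ds$ is carried by measures $\lambda$ that contain $0$ in their support and have an almost everywhere constant local dimension $\dim\lambda$.
- The lower and upper local dimensions at $x$ lie between the infimum and supremum of $\int\dim\lambda\,dP(\lambda)$ over these $P$.

By Lemma E.1 and the portmanteau theorem, $P$-almost every $\lambda$ is a limit along uniformly tempered scales. On the open cube, which has positive $\lambda$-mass, it agrees with a multiple of a tempered tangent. So $\dim\lambda=\alpha$. $\square$

### E.2 Constant Response equals dimension

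**Lemma E.3.** *If $R^K_\varepsilon=\alpha$ on $\operatorname{supp}\nu$ for all $\varepsilon$, then $\nu$ has dimension $\alpha$ in measure.*

*Proof.* We induct on the dimension $k$ of the affine hull of the support. The case $k=0$ is clear. The denoiser takes values in the hull, so on the hull Response is the divergence computed within it. We may thus work in $\mathbb R^k$ with the normalized restriction of $K$. The strip bound makes $R^K_\varepsilon$ real-analytic.

Suppose $R^K_\varepsilon-\alpha$ is not identically zero for some $\varepsilon$. By Lemma A.3, at almost every point all tempered tangents lie in hyperplanes. They have Response $\alpha$ on their supports. The induction hypothesis and Lemma E.2 give the claim.

Otherwise $v=y-b_\varepsilon(y)$ has divergence $k-\alpha$ everywhere. Differentiating the kernel gives $\varepsilon\partial_\varepsilon\rho_\varepsilon+\operatorname{div}(\rho_\varepsilon v)=0$. So $\vartheta_\varepsilon=\varepsilon^{k-\alpha}\rho_\varepsilon$ satisfies
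$$\varepsilon\partial_\varepsilon\vartheta_\varepsilon+v\cdot\nabla\vartheta_\varepsilon=0.$$
For smooth $0\le\chi\le1$, the function $\rho_\varepsilon\chi(\vartheta_\varepsilon)$ therefore solves the same continuity equation as $\rho_\varepsilon$. For $\psi\in C^1_c$ and $\varepsilon\le1$,
$$\Big|\partial_\varepsilon\int\psi\,\rho_\varepsilon\,\chi(\vartheta_\varepsilon)\,dy\Big|\le\varepsilon^{-1}\int|\nabla\psi|\,\rho_\varepsilon|v|\,dy\le C_\psi.$$
In the last bound, data near $\operatorname{supp}\psi$ contribute $O(\int|z|K)$. A distant data point $u$ contributes $O(\varepsilon^{q-k-1}|u|^{1-q})$, which is integrable against $\nu$.

Given $\varepsilon_0$, choose $\chi$ to vanish on $\vartheta_{\varepsilon_0}(\operatorname{supp}\psi)$ and to equal $1$ outside a compact subset of $(0,\infty)$. Then $\int\psi\rho_\varepsilon\chi(\vartheta_\varepsilon)\le C_\psi\varepsilon_0$ for all $\varepsilon<\varepsilon_0$. Let $X$ be drawn from $\nu$ restricted to a ball, let $Z\sim K$ be independent, and take $\psi\ge0$ equal to $1$ near that ball. It follows that $\log\vartheta_\varepsilon(X+\varepsilon Z)$ is tight as $\varepsilon\downarrow0$.

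For large $C$, the ball $B(X,\varepsilon)$ is $(C,p)$-tempered with probability close to one, uniformly in small $\varepsilon$. This follows from (F3) for radii up to $1$, and from the bound $\nu(B(x,\varepsilon))\ge c(x)\varepsilon^D$ for larger radii. Since $K$ is positive, the logarithm of $\varepsilon^k\rho_\varepsilon(X+\varepsilon Z)/\nu(B(X,\varepsilon))$ is also tight. Hence $\log\nu(B(X,\varepsilon))-\alpha\log\varepsilon$ is tight. $\square$

*Proof of Theorem 3.1.* By the theorems of Egorov and Lusin, almost all of the convergence set is covered by countably many compact sets on which convergence is uniform and the limit $\alpha(\cdot)$ is continuous. Let $x$ be a density point of one of them. Every support point of a tempered tangent at $x$ is a limit of rescaled points of that set. So the tangent has Response $\alpha(x)$ on its support at every scale. Lemmas E.3 and E.2 give $d(x)=\alpha(x)$ for almost every such $x$. $\square$
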